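\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\rdp}{\mathbb{R}^{d'}}
\newcommand{\prd}{\mathcal{P}^p(\mathbb{R}^{d})}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of stability for a mean field type\\ control system with a major agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Averboukh's stability theorem for a deterministic system of one major agent and a continuum of minor agents, all using relaxed controls. The horizon is finite and the control sets are compact. The dynamics are continuous, grow at most linearly, satisfy a local Lipschitz condition, and separate the two controls additively. The proof applies Skorokhod's representation to the data and then uses dominated convergence and one Gronwall estimate. Existence and uniqueness follow from the same integral inequality. The theorem requires the perturbed dynamics to converge uniformly on a ball, and we prove it for every ball that contains the limit motion in its interior. The explicit radius in the original statement is too small: we give a counterexample and show that the number $2$ in its exponent must be replaced by $(3+\sqrt5)/2$.

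\medskip\noindent\textbf{MSC Classification (2020):} 49N80, 34A12, 93C15.

\noindent\textbf{Keywords:} mean field type control; major agent; relaxed controls; stability.
\end{abstract}

\section{Introduction}

A large population of identical agents is often described by its distribution alone. This idealization underlies both mean field games~\cite{HMC,LL} and mean field type control~\cite{BFY}. In the sparse control model of Fornasier, Piccoli and Rossi~\cite{FPR}, the population is coupled with finitely many controlled leaders. For such systems with compactly supported initial distributions, continuous dependence on the leaders' controls is obtained by compactness; see~\cite{FPR} and \cite[Theorem~2.4]{SDL}.

Our starting point is the work of Averboukh~\cite{Av}. In his model the major agent and every minor agent use relaxed controls, and the initial distribution need only have a finite $p$-th moment. His main theorem \cite[Theorem~4.3]{Av} asserts that the motion depends continuously on the dynamics, the initial data and the controls. We know of no other proof in this generality. The motion is constructed there from delayed approximations and tightness. Two motions are then compared along an optimal plan between their distributions of controls. The error caused by changing the controls is estimated uniformly over compact families of agents. This takes a truncation in space, a partition of time, a Lipschitz regularization, and a specially built metric on relaxed controls.

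We show that no such uniform estimate is needed. By Skorokhod's theorem, the agents can be labeled so that the control of almost every agent converges. Along the limit trajectory of one agent, the error is the integral of a \emph{fixed} function against the difference of two controls. It tends to zero by narrow convergence, and dominated convergence takes care of the average over the agents. Gronwall's inequality finishes the proof. Besides the four devices just listed, this removes optimal plans, tightness of path laws and the extraction of subsequences. The stability argument does not use an a priori growth bound either.

One constant in the original statement has to be corrected. The dynamics are assumed in~\cite{Av} to converge on a ball of radius greater than $(1+\|y_0\|+\varsigma_p(m_0))e^{2AT}$, a number meant to bound the motion. It does not always do so, and with this number the statement is false. We prove the theorem for every radius greater than the actual size of the limit motion. In particular, the original statement holds with $2$ replaced by $\kappa=(3+\sqrt5)/2$. It fails for every constant smaller than $\kappa$.

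The tools are standard, and our contribution is the way they are combined. Describing the population by an $L^p$ random variable is the Lagrangian approach; see Cavagnari, Lisini, Orrieri and Savar\'e~\cite{CLOS}, who also use Skorokhod's theorem, and Averboukh and Khlopin~\cite{AK}. Coghi, Deuschel, Friz and Maurelli~\cite{CDFM}, following Tanaka, treat a McKean--Vlasov equation as a fixed point problem that depends on the law of its inputs. Skorokhod's theorem is also common in stability proofs for such equations, where it is applied to the solutions after tightness has been shown~\cite{ML}. Here it is applied only to the data. Finally, measuring a perturbation by its integral along the limit solution is classical for differential and Volterra equations (see~\cite{Art}), and it is also the idea of \cite[Lemma~6.1]{Av}.

Sections~\ref{sect:notation} and~\ref{sect:system} fix the notation and recall the model. The theorems are stated in Section~\ref{sect:main}. Section~\ref{sect:existence} contains the basic inequality and the proof of existence, and Section~\ref{sect:stability} proves uniqueness and stability. The counterexample is in Section~\ref{sect:radius}.

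\section{General notation}\label{sect:notation}

The horizon $T>0$ and the exponent $p\in[1,\infty)$ are fixed throughout.
\begin{itemize}
\item $\Gamma\triangleq C([0,T];\rd)$ and $\Gamma'\triangleq C([0,T];\rdp)$ carry the uniform norm $\|\cdot\|_\infty$. The map $e_t:\Gamma\to\rd$ is evaluation at time $t$.
\item $h\sharp\mu$ is the image of a measure $\mu$ under a map $h$.
\item For a separable Banach space $E$, $\mathcal P^p(E)$ consists of the Borel probabilities $m$ with $\varsigma_p(m)\triangleq(\int\|x\|^p\,m(dx))^{1/p}<\infty$. The Wasserstein distance $W_p(m,m')$ is the infimum of $(\mathbb E\|Y-Y'\|^p)^{1/p}$ over random variables $Y,Y'$ with laws $m,m'$. Since $\varsigma_p(m)=W_p(m,\delta_0)$, the function $\varsigma_p$ is $1$-Lipschitz.
\item $\mathbb D_c\triangleq\{(m,y)\in\prd\times\rdp:\ \varsigma_p(m)\le c,\ \|y\|\le c\}$.
\item Narrow convergence of measures means convergence of the integrals of all bounded continuous functions.
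\end{itemize}
We use two textbook facts about probabilities $\mu^k$ that converge narrowly to $\mu$ on a Polish space.
\begin{itemize}
\item \emph{Portmanteau theorem} \cite[Section~2]{Bil}: $\int\phi\,d\mu^k\to\int\phi\,d\mu$ for every bounded Borel function $\phi$ that is continuous $\mu$-almost everywhere.
\item \emph{Skorokhod's theorem} \cite[Theorem~6.7]{Bil}: some probability space carries random elements $Y^k,Y$ with laws $\mu^k,\mu$ such that $Y^k\to Y$ almost surely.
\end{itemize}

\section{The control system and its motions}\label{sect:system}

We recall the model of~\cite{Av}. The state $x\in\rd$ of a minor agent and the state $y\in\rdp$ of the major agent satisfy
\[
\dot x(t)=f(t,x(t),m(t),y(t),u(t),v(t)),\qquad \dot y(t)=g(t,y(t),m(t),v(t)).
\]
Here $m(t)\in\prd$ is the distribution of the minor agents, and the controls $u,v$ take values in compact metric spaces $U,V$.

\begin{definition}\label{def:admissible}
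A pair $(f,g)$ of continuous functions is \emph{admissible}, with growth constant $A>0$, if
\begin{gather}
f(t,x,m,y,u,v)=f_I(t,x,m,y,u)+f_{II}(t,x,m,y,v),\label{eq:sum}\\
\|f\|\le A(1+\|x\|+\varsigma_p(m)+\|y\|),\qquad \|g\|\le A(1+\varsigma_p(m)+\|y\|),\label{eq:growth}
\end{gather}
and for each $c>0$ there is a constant $B_c$ such that
\begin{equation}\label{eq:lip}
\begin{aligned}
\|f(t,x,m,y,u,v)-f(t,x',m',y',u,v)\|&\le B_c\big(\|x-x'\|+W_p(m,m')+\|y-y'\|\big),\\
\|g(t,y,m,v)-g(t,y',m',v)\|&\le B_c\big(W_p(m,m')+\|y-y'\|\big)
\end{aligned}
\end{equation}
for all $t,x,x',u,v$ and all $(m,y),(m',y')\in\mathbb D_c$.
\end{definition}

Every pair in the class $\operatorname{SLLL}_0[A]\times\operatorname{SLLL}^0[A]$ of~\cite{Av} is admissible. That class imposes the growth bound on $\|f_I\|+\|f_{II}\|$ and the Lipschitz bound on each summand. We may take the summands in~\eqref{eq:sum} to be continuous: fix $u_*\in U$, $v_*\in V$, and use $f(\cdot,u,v_*)$ and $f(\cdot,u_*,v)-f(\cdot,u_*,v_*)$.

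A \emph{relaxed control} of a minor agent is a measure $\xi$ on $[0,T]\times U$ whose first marginal is Lebesgue measure. We write it as $\xi_t(du)\,dt$. These measures form a compact metrizable space $\mathcal U$ under narrow convergence. The space $\mathcal V$ of relaxed controls $\zeta=\zeta_t(dv)\,dt$ of the major agent is defined in the same way. Writing $\xi_t,\zeta_t$ in place of the arguments $u,v$ means averaging with respect to $\xi_t(du)\zeta_t(dv)$. For $m_0\in\prd$, the set $\mathcal A[m_0]$ of \emph{distributions of controls} consists of the probabilities on $\rd\times\mathcal U$ with first marginal $m_0$.

Fix an admissible pair, a control $\zeta\in\mathcal V$ and a continuous curve $(m(\cdot),y(\cdot))$ in $\prd\times\rdp$. The curve lies in some $\mathbb D_c$. Hence, by~\eqref{eq:lip}, the equation
\begin{equation}\label{eq:minor}
x(t)=x_0+\int_0^t f(s,x(s),m(s),y(s),\xi_s,\zeta_s)\,ds
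\end{equation}
has exactly one solution $\mathscr T(x_0,\xi)\in\Gamma$ for each $(x_0,\xi)\in\rd\times\mathcal U$. The map $\mathscr T$ is Borel, as noted after Lemma~\ref{lm:controls}.

\begin{definition}\label{def:motion}
Let $m_0\in\prd$, $y_0\in\rdp$, $\alpha\in\mathcal A[m_0]$ and $\zeta\in\mathcal V$. A continuous curve $(m(\cdot),y(\cdot))$ is a \emph{motion} for $(f,g,m_0,y_0,\alpha,\zeta)$ if the path law $\chi\triangleq\mathscr T\sharp\alpha$ belongs to $\mathcal P^p(\Gamma)$ and, for all $t\in[0,T]$,
\[
m(t)=e_t\sharp\chi,\qquad y(t)=y_0+\int_0^t g(s,y(s),m(s),\zeta_s)\,ds.
\]
\end{definition}

This is \cite[Definition~3.1]{Av}, where continuity of the curve follows from the other conditions.

\section{Main result}\label{sect:main}

Put $\kappa\triangleq(3+\sqrt5)/2$. The \emph{radius} of a motion is
\[
R\triangleq\max_{t\in[0,T]}\max\{\varsigma_p(m(t)),\|y(t)\|\}.
\]

\begin{theorem}\label{th:existence}
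Let $(f,g)$ be admissible with growth constant $A$. For all $m_0\in\prd$, $y_0\in\rdp$, $\alpha\in\mathcal A[m_0]$ and $\zeta\in\mathcal V$ there is exactly one motion. Its radius satisfies
\begin{equation}\label{eq:radius}
R\le(1+\|y_0\|+\varsigma_p(m_0))\,e^{\kappa AT}.
\end{equation}
\end{theorem}

As in~\cite{Av}, let $\dist_c(f,f')$ be the supremum of $\|f-f'\|$ over all $t,x,u,v$ and all $(m,y)\in\mathbb D_c$. Define $\dist_c(g,g')$ likewise.

\begin{theorem}\label{th:stability}
Let $(f,g)$ and $(f^k,g^k)$, $k\ge1$, be admissible. Let $(m(\cdot),y(\cdot))$ be the motion for $(f,g,m_0,y_0,\alpha,\zeta)$, with radius $R$, and let $(m^k(\cdot),y^k(\cdot))$ be the motion for $(f^k,g^k,m_0^k,y_0^k,\alpha^k,\zeta^k)$. Suppose that
\begin{itemize}
\item[\rm(a)] $W_p(m_0^k,m_0)\to0$ and $y_0^k\to y_0$;
\item[\rm(b)] $\alpha^k\to\alpha$ and $\zeta^k\to\zeta$ narrowly;
\item[\rm(c)] $\dist_c(f^k,f)\to0$ and $\dist_c(g^k,g)\to0$ for some $c>R$.
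\end{itemize}
Then
\[
\max_{t\in[0,T]}\big(W_p(m^k(t),m(t))+\|y^k(t)-y(t)\|\big)\to0,
\]
and the path laws satisfy $W_p(\chi^k,\chi)\to0$.
\end{theorem}

By~\eqref{eq:radius}, any $c>(1+\|y_0\|+\varsigma_p(m_0))e^{\kappa AT}$ can be used in~(c), where $A$ is the growth constant of $(f,g)$. This gives \cite[Theorem~4.3]{Av} with the corrected exponent. The modes of convergence in (a) and (b) are those used in the proof of that theorem. The growth and Lipschitz constants of $(f^k,g^k)$ may depend on $k$ in an arbitrary way.

\section{Existence of the motion}\label{sect:existence}

We start with the usual continuity property of relaxed controls (compare~\cite{Warga}).

\begin{lemma}\label{lm:controls}
Let $(f,g)$ be admissible and let $(m(\cdot),y(\cdot))$ be a continuous curve. Then the maps $I:\Gamma\times\mathcal U\times\mathcal V\to\Gamma$ and $J:\mathcal V\to\Gamma'$ given by
\begin{align*}
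I(x(\cdot),\xi,\zeta)(t)&\triangleq\int_0^tf(s,x(s),m(s),y(s),\xi_s,\zeta_s)\,ds,\\
J(\zeta)(t)&\triangleq\int_0^tg(s,y(s),m(s),\zeta_s)\,ds
\end{align*}
are continuous.
\end{lemma}

\begin{proof}
By~\eqref{eq:lip}, $I$ is Lipschitz in $x(\cdot)$ uniformly in $(\xi,\zeta)$, so we may fix $x(\cdot)$. By~\eqref{eq:sum},
\[
I(x(\cdot),\xi,\zeta)(t)=\int\mathbf 1_{[0,t]}(s)h_I(s,u)\,d\xi+\int\mathbf 1_{[0,t]}(s)h_{II}(s,v)\,d\zeta
\]
with fixed bounded continuous functions $h_I,h_{II}$. The integrands are continuous off the slice $\{s=t\}$, which is null for every relaxed control. By the portmanteau theorem, applied after dividing the controls by their mass $T$, this expression is continuous in $(\xi,\zeta)$ for each $t$. It is also Lipschitz in $t$ uniformly in $(\xi,\zeta)$, so pointwise convergence in $t$ is uniform. The same argument applies to $J$.
\end{proof}

In particular, the successive approximations for~\eqref{eq:minor} are continuous in $(x_0,\xi)$, so their limit $\mathscr T$ is Borel.

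Next we write a motion as a fixed point. Given a probability space $\Omega$, consider the Banach space $\mathcal H\triangleq L^p(\Omega;\Gamma)\times\Gamma'$. For $Z=(X,y)\in\mathcal H$ put
\[
|X|_t\triangleq\Big(\mathbb E\max_{s\le t}\|X(s)\|^p\Big)^{1/p},\qquad
|y|_t\triangleq\max_{s\le t}\|y(s)\|,\qquad |Z|_t\triangleq|X|_t+|y|_t .
\]
The norm of $\mathcal H$ is $|\cdot|_T$. Let $m_X(t)$ be the law of $X(t)$. Both $m_X(t)$ and $|Z|_t$ are continuous in $t$ by dominated convergence, and
\begin{equation}\label{eq:laws}
\varsigma_p(m_X(t))\le|X|_t,\qquad W_p(m_X(t),m_{X'}(t))\le|X-X'|_t .
\end{equation}
We say that $Z$ \emph{stays in $\mathbb D_c$ on $[0,t]$} if $(m_X(s),y(s))\in\mathbb D_c$ for all $s\le t$.

A \emph{realization} of the data $(m_0,y_0,\alpha,\zeta)$ is a tuple $\theta=(X_0,\Xi,y_0,\zeta)$, where $(X_0,\Xi)$ is a random element of $\rd\times\mathcal U$ with law $\alpha$. One always exists: take the identity map on $\Omega=(\rd\times\mathcal U,\alpha)$. Define the Picard operator $\Phi=\Phi[f,g,\theta]$ by
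\[
\Phi Z\triangleq\big(X_0+I(X,\Xi,\zeta),\ y_0+J(\zeta)\big),
\]
where $I$ and $J$ are formed with the curve $(m_X(\cdot),y(\cdot))$. The first component is measurable by Lemma~\ref{lm:controls}. By~\eqref{eq:growth}, for all controls $\xi,\zeta$,
\begin{equation}\label{eq:majorant}
\|I(X,\xi,\zeta)\|_\infty\le AT\big(1+\|X\|_\infty+|Z|_T\big)\in L^p(\Omega).
\end{equation}
Thus $\Phi$ maps $\mathcal H$ into itself.

\begin{lemma}\label{lm:fixed}
For any realization of the data, the motions are exactly the curves $(m_X(\cdot),y(\cdot))$ where $(X,y)$ is a fixed point of $\Phi$. The path law $\chi$ is the law of $X$.
\end{lemma}

\begin{proof}
If $(X,y)$ is a fixed point, then $X$ almost surely solves~\eqref{eq:minor} with $m=m_X$ and $(x_0,\xi)=(X_0,\Xi)$. So $X=\mathscr T(X_0,\Xi)$ has law $\mathscr T\sharp\alpha$, and Definition~\ref{def:motion} is satisfied. Conversely, given a motion, put $X\triangleq\mathscr T(X_0,\Xi)$. Its law is $\chi\in\mathcal P^p(\Gamma)$. Hence $(X,y)\in\mathcal H$, $m_X=m$, and $\Phi(X,y)=(X,y)$.
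\end{proof}

The following inequality gives existence, uniqueness and stability.

\begin{lemma}\label{lm:key}
Let $(f,g)$ and $(f',g')$ be admissible, and let $\Phi=\Phi[f,g,\theta]$ and $\Phi'=\Phi[f',g',\theta]$ share the realization $\theta$. If $Z$ and $Z'$ stay in $\mathbb D_c$ on $[0,t]$, then
\[
|\Phi'Z'-\Phi Z|_t\le T\big(\dist_c(f',f)+\dist_c(g',g)\big)+3B_c\int_0^t|Z'-Z|_s\,ds,
\]
where $B_c$ is the Lipschitz constant of $(f,g)$.
\end{lemma}

\begin{proof}
First replace $f'$ by $f$, and then use~\eqref{eq:lip} and~\eqref{eq:laws}. For $s\le t$ and all $u,v$ this gives
\begin{multline*}
\|f'(s,X'(s),m_{X'}(s),y'(s),u,v)-f(s,X(s),m_X(s),y(s),u,v)\|\\
\le\dist_c(f',f)+B_c\|X'(s)-X(s)\|+B_c|Z'-Z|_s .
\end{multline*}
The corresponding difference of $g'$ and $g$ is at most $\dist_c(g',g)+B_c|Z'-Z|_s$. Integrate both bounds over $[0,t]$ against the common controls. Take the $L^p(\Omega)$ norm of the first by Minkowski's integral inequality, and add the second.
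\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:existence}: existence and the bound~\eqref{eq:radius}]
Fix a realization. For $Z=(X,y)$ put
\[
w_Z(t)\triangleq\begin{pmatrix}|X|_t\\1+|y|_t\end{pmatrix},\qquad
w_0\triangleq\begin{pmatrix}\varsigma_p(m_0)\\1+\|y_0\|\end{pmatrix},\qquad
M\triangleq\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
By~\eqref{eq:growth}, \eqref{eq:laws} and Minkowski's inequality, we have componentwise
\[
w_{\Phi Z}(t)\le w_0+A\int_0^tMw_Z(s)\,ds .
\]
Let $Z_0\equiv(X_0,y_0)$ and $Z_{n+1}\triangleq\Phi Z_n$. Since $M$ has nonnegative entries, induction gives $w_{Z_n}(t)\le e^{tAM}w_0$. The matrix $M$ is symmetric with eigenvalues $\kappa$ and $1/\kappa$. Therefore the Euclidean norm of $e^{tAM}w_0$ is at most $c\triangleq(1+\|y_0\|+\varsigma_p(m_0))e^{\kappa AT}$, and every $Z_n$ stays in $\mathbb D_c$ on $[0,T]$.

Iterating Lemma~\ref{lm:key} with $\Phi'=\Phi$ gives
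\[
|Z_{n+1}-Z_n|_t\le\frac{(3B_ct)^n}{n!}\,|Z_1-Z_0|_T .
\]
So $Z_n$ converges in $\mathcal H$ to some $Z$, which also stays in $\mathbb D_c$. The same lemma gives $\Phi Z_n\to\Phi Z$, whence $\Phi Z=Z$. By Lemma~\ref{lm:fixed}, $Z$ defines a motion of radius at most $c$.
\end{proof}

\section{Uniqueness and stability}\label{sect:stability}

\subsection{Uniqueness of the motion}

\begin{proof}[Proof of Theorem~\ref{th:existence}: uniqueness]
By Lemma~\ref{lm:fixed}, two motions for the same data come from fixed points $Z,Z'$ of the same operator $\Phi$. Both stay in $\mathbb D_c$ if $c>|Z|_T+|Z'|_T$. Lemma~\ref{lm:key} gives $|Z'-Z|_t\le3B_c\int_0^t|Z'-Z|_s\,ds$, so $Z'=Z$.
\end{proof}

\subsection{Action of initial data and controls}

\begin{proposition}\label{prop:data}
Let $(f,g)$ be admissible and assume {\rm(a)} and {\rm(b)}. Then there are realizations $\theta^k$ of $(m_0^k,y_0^k,\alpha^k,\zeta^k)$ and $\theta$ of $(m_0,y_0,\alpha,\zeta)$ on one probability space such that
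\[
\big|\Phi[f,g,\theta^k]Z-\Phi[f,g,\theta]Z\big|_T\to0\qquad\text{for every }Z\in\mathcal H.
\]
\end{proposition}

\begin{proof}
By Skorokhod's theorem, choose $(X_0^k,\Xi^k)$ and $(X_0,\Xi)$ with laws $\alpha^k$ and $\alpha$ so that $(X_0^k,\Xi^k)\to(X_0,\Xi)$ almost surely. By~(a), $\mathbb E\|X_0^k\|^p\to\mathbb E\|X_0\|^p$. Fatou's lemma for the nonnegative variables $2^{p-1}(\|X_0^k\|^p+\|X_0\|^p)-\|X_0^k-X_0\|^p$ then shows that $X_0^k\to X_0$ in $L^p$.

Fix $Z=(X,y)$. The maps $I,J$ formed with $(m_X(\cdot),y(\cdot))$ do not depend on $k$. By Lemma~\ref{lm:controls}, $y_0^k+J(\zeta^k)\to y_0+J(\zeta)$ in $\Gamma'$, and $I(X,\Xi^k,\zeta^k)\to I(X,\Xi,\zeta)$ in $\Gamma$ almost surely. By~\eqref{eq:majorant} and dominated convergence, the last limit also holds in $L^p(\Omega;\Gamma)$.
\end{proof}

\subsection{Proof of the stability theorem}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
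Take the realizations from Proposition~\ref{prop:data}. By Lemma~\ref{lm:fixed}, the motions come from fixed points $Z^k$ of $\Phi[f^k,g^k,\theta^k]$ and $Z$ of $\Phi[f,g,\theta]$. Write
\begin{equation}\label{eq:split}
Z^k-Z=\big(\Phi[f^k,g^k,\theta^k]Z^k-\Phi[f,g,\theta^k]Z\big)+\big(\Phi[f,g,\theta^k]Z-Z\big).
\end{equation}
Put $\Delta_k(t)\triangleq|Z^k-Z|_t$ and
\[
\varepsilon_k\triangleq T\big(\dist_c(f^k,f)+\dist_c(g^k,g)\big)+\big|\Phi[f,g,\theta^k]Z-Z\big|_T .
\]
Then $\varepsilon_k\to0$ by~(c) and Proposition~\ref{prop:data}. The first bracket in~\eqref{eq:split} vanishes at time $0$, so $\Delta_k(0)\le\varepsilon_k$.

Suppose that $\Delta_k(t)\le c-R$. Since $Z$ stays in $\mathbb D_R$, both $Z$ and $Z^k$ stay in $\mathbb D_c$ on $[0,t]$. Applying Lemma~\ref{lm:key} to the first bracket in~\eqref{eq:split}, we get
\[
\Delta_k(r)\le\varepsilon_k+3B_c\int_0^r\Delta_k(s)\,ds,\qquad r\le t .
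\]
By Gronwall's inequality, $\Delta_k(t)\le\varepsilon_ke^{3B_cT}$.

Thus $\Delta_k$ takes no value in the interval $(\varepsilon_ke^{3B_cT},\,c-R]$, which is nonempty for large $k$. As $\Delta_k$ is continuous and starts below this interval, for such $k$ we have
\[
|Z^k-Z|_T\le\varepsilon_ke^{3B_cT}\to0 .
\]
The left-hand side bounds $W_p(m^k(t),m(t))+\|y^k(t)-y(t)\|$ for every $t$, and it also bounds $W_p(\chi^k,\chi)$.
\end{proof}

\section{The radius in the stability theorem}\label{sect:radius}

The case $\gamma=2$ of the next proposition shows that \cite[Theorem~4.3]{Av} fails with its printed radius. The slip is in the proof of \cite[Lemma~5.1]{Av}: adding the two moment inequalities there gives the coefficient $3A$, not $2A$, in front of $\varsigma_p$.

\begin{proposition}\label{prop:sharp}
Let $\gamma<\kappa$. Theorem~\ref{th:stability} becomes false if the condition $c>R$ is replaced by $c>(1+\|y_0\|+\varsigma_p(m_0))e^{\gamma AT}$, even when all dynamics belong to $\operatorname{SLLL}_0[A]\times\operatorname{SLLL}^0[A]$.
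\end{proposition}

\begin{proof}
Let $d=d'=1$, $A=1$, $m_0=\delta_0$ and $y_0=0$, and let $U,V$ be singletons. Put
\[
f\triangleq1+x+\varsigma_p(m)+y,\qquad g\triangleq1+\varsigma_p(m)+y .
\]
Define $x(\cdot)$ and $y(\cdot)$ by $(x(t),1+y(t))^\top=e^{tM}(0,1)^\top$. Then
\[
x(t)=\frac{e^{\kappa t}-e^{t/\kappa}}{\sqrt5}\ge0,
\]
so $\varsigma_p(\delta_{x(t)})=x(t)$, and $(\delta_{x(\cdot)},y(\cdot))$ is the motion. Since $\gamma<\kappa$, we can choose $T$ and $c$ with $e^{\gamma T}<c<x(T)$. For $\gamma=2$ one can take $T=2$ and $c=60$, because $e^4<55$ and $x(2)>83$.

Keep the initial data and, for every $k$, put
\[
f^k\triangleq1+x+\min\{\varsigma_p(m),c\}+y,\qquad g^k\triangleq g .
\]
Both pairs belong to $\operatorname{SLLL}_0[1]\times\operatorname{SLLL}^0[1]$, with zero second summand in~\eqref{eq:sum}. Moreover $\dist_c(f^k,f)=\dist_c(g^k,g)=0$. The perturbed motion does not depend on $k$, so convergence would force it to equal $(\delta_{x(\cdot)},y(\cdot))$. Then $x(\cdot)$ would solve~\eqref{eq:minor} for both $f$ and $f^k$. Subtracting the two equations gives $\int_0^T(x(s)-c)^+\,ds=0$, which contradicts $x(T)>c$.
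\end{proof}

\begin{remark}
Whatever the limit data are, no radius $c\in(0,R)$ can be allowed in Theorem~\ref{th:stability}. Indeed, add to $g$ a unit vector multiplied by $(\max\{\varsigma_p(m),\|y\|\}-c)^+$. The new pair is admissible and agrees with $(f,g)$ on $\mathbb D_c$. It has a different motion, because the added term has nonzero integral along the original one.
\end{remark}

\begin{remark}
The Stackelberg game of \cite[Section~7]{Av} uses stability only with fixed dynamics. In that case (c) holds for every $c>R$, so the correction does not affect this application.
\end{remark}

\end{document}
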